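# Exponentially Fast Parameter Estimation for McKean–Vlasov Stochastic Differential Equations: The Sharp Exponent for a Single Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a $p$-dimensional drift parameter of a McKean–Vlasov equation can be learned as the observation time $t$ grows, assuming unit noise, globally Lipschitz coefficients and a known initial law. From $N$ interacting particles, the worst-case mean square error is at least of order $1/(Nt)$. From independent paths of the nonlinear equation, it can be exponentially small. Let $\mathsf P$ be the long-run mean square of the interaction force. We prove that, with one or two paths, no estimator has an error exponent above $\mathsf P/(2p)$ on a set of parameters of positive measure. The same holds for any fixed number of paths if the kernel has the form $\psi(y)-\psi(x)$, or if it is antisymmetric and $p=1$. In all cases the exponent is at most $\mathsf P/p$. A linear model with growing mean attains $\mathsf P/(2p)$. Our main construction gives smooth, confined, time-homogeneous models in which the maximum likelihood estimator from one path comes arbitrarily close to this exponent, for almost every parameter. With a smaller exponent, the convergence can be made uniform in the parameter.

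**Key words.** McKean–Vlasov equation, maximum likelihood, lower bounds, error exponent, interacting particle system

## 1. Introduction

Let $\Theta=[0,1]^p$. This paper concerns the McKean–Vlasov stochastic differential equation (SDE) on $\mathbb R^d$

$$
dx_t=B(\theta,x_t,\mu_t^\theta)\,dt+dw_t,\qquad B(\theta,x,\mu)=b(\theta,x)+\int\phi(\theta,x,y)\,\mu(dy),\tag{1.1}
$$

where $\mu_t^\theta$ is the law of $x_t$ and $\theta\in\Theta$ is unknown. The associated interacting particle system (IPS) is

$$
dx_t^{i,N}=B(\theta,x_t^{i,N},\mu_t^N)\,dt+dw_t^i,\qquad \mu_t^N=\frac1N\sum_{j=1}^N\delta_{x_t^{j,N}}.\tag{1.2}
$$

Sharrock, Kantas, Parpas and Pavliotis [1] estimate $\theta$ both from independent copies of (1.1) and from (1.2). They use the same estimators for the two kinds of data and obtain parallel results. Their offline estimators converge at rate $N^{-1/2}$. Under ergodicity and concavity conditions, their online estimators have mean square error bounded by a multiple of the learning rate, plus terms that vanish as $N\to\infty$.

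We determine how far such rates can be improved, over all estimators and all Lipschitz models. For the IPS, the limit is the parametric rate. For (1.1), it is an exponential rate set by the size of the interaction.

### 1.1. Literature Review

Likelihood inference for (1.2) goes back to Kasonga [2]. Chen [3] obtained the joint rate in $N$ and $t$ for linear interactions, and Della Maestra and Hoffmann [4] proved local asymptotic normality for fixed $t$. The closest work to ours is [4], together with Heidari and Podolskij [5]. They observe that independent copies of (1.1) have a different Fisher information from the IPS, since it includes the derivative of $\mu_t^\theta$ in $\theta$. On a fixed time interval, this changes the asymptotic variance but not the rate.

For a single long path, Genon-Catalot and Larédo obtain the rate $t^{-1/2}$ in stationary models [6], and study a joint small-noise and long-time limit in [7]. Recent online methods [8, 9] use only a few observed particles, in ergodic settings. We are not aware of an earlier exponential rate for a confined McKean–Vlasov model, or of a sharp bound on the possible exponent.

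Several of our tools come from elsewhere. The linear example is a mean-field version of the Schalkwijk–Kailath feedback code [10]. Lemma 4.1 is a form of Rissanen's argument [11]. Comparing product laws with particle systems by Girsanov's theorem is standard in propagation of chaos (e.g., [12]). Scheutzow [13] used Gaussian solutions with oscillating means to build nonlinear diffusions with periodic laws.

Chaotic maps were used as analogue codes by Chen and Wornell [14]. Sensitivity to initial data alone does not give consistent estimation, because of homoclinic pairs (Lalley and Nobel [15]). We overcome this with a smooth analogue of a random tree code [16]; see [17] for related chaos-based codes. We analyse it by the transversality method (e.g., [18]).

### 1.2. Contributions

Under Assumption A below, we prove the following.

- For almost every parameter, the error exponent is at most $\mathsf P/(2p)$ if one or two paths are observed. For two classes of kernels, further paths do not raise this bound. For general kernels, they raise it by less than a factor of two (Theorem 3.2).
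- The constant $\mathsf P/(2p)$ is attained by a linear model (Proposition 3.3).
- The constant remains sharp among smooth models whose moments are bounded uniformly in time. There it is approached, for almost every parameter, by the maximum likelihood estimator (MLE) from one path (Theorem 3.4).

### 1.3. Paper Organisation

Section 2 describes the estimation problem. Section 3 states the results, and Section 4 proves them. Section 5 discusses their scope.

### 1.4. Additional Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, $\mathrm{Leb}$ for Lebesgue measure, $H(\cdot\,|\,\cdot)$ for relative entropy, and $\mathbb W_1$ for the Wasserstein distance. We identify $\mathbb C$ with $\mathbb R^2$, and $\mathrm i$ is the imaginary unit.

## 2. The Estimation Problem

### 2.1. The Likelihood Function

Following [1], we distinguish two observation schemes on $[0,t]$.

- **Case I.** The data are $N$ independent solutions of (1.1).
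- **Case II.** The data are the $N$ particles of (1.2).

In both cases the initial positions are independent with law $\mu_0$. In Case I with $N=1$, the exact log-likelihood is

$$
\mathcal L_t(\theta)=\int_0^t\langle B(\theta,x_s,\mu_s^\theta),dx_s\rangle-\frac12\int_0^t|B(\theta,x_s,\mu_s^\theta)|^2ds.
$$

By the *single-path MLE* we mean any measurable maximiser of $\mathcal L_t$ over $\Theta$. The law $\mu^\theta_s$ is computed from the model at the candidate value $\theta$. The true law is not observed.

### 2.2. Error Exponents and Interaction Power

Given estimators $(\hat\theta_t)_{t>0}$, with $N$ fixed, define the risk and the error exponent by

$$
R_t(\theta)=\mathbb E_\theta|\hat\theta_t-\theta|^2,\qquad \rho(\theta)=\limsup_{t\to\infty,\ t\in\mathbb N}\ -\frac1t\log R_t(\theta).
$$

A constant estimator is perfect at one point, so bounds on $\rho(\theta)$ must allow an exceptional set. We measure the interaction by its *power*

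$$
\mathsf P=\limsup_{t\to\infty}\ \sup_{\theta\in\Theta}\frac1t\int_0^t\mathsf P_s(\theta)\,ds,\qquad \mathsf P_s(\theta)=\iint|\phi(\theta,x,y)|^2\mu_s^\theta(dx)\mu_s^\theta(dy).
$$

In particular, $\mathsf P\le\sup|\phi|^2$. Our lower bounds hold for every way of splitting $B$ into $b$ and $\phi$. Our examples use the splitting with $\phi(\theta,x,x)=0$.

## 3. Main Results

The following assumption is in force throughout.

**Assumption A.** The law $\mu_0$ is known, does not depend on $\theta$, and has a finite second moment. The functions $b$ and $\phi$ are $L$-Lipschitz in each argument, uniformly in the others.

### 3.1. Lower Bounds

We first record, for comparison, the settings in which the classical parametric bound applies.

**Proposition 3.1.** *Consider Case II, or Case I under the condition*

$$
\sup_{t\ge0}\mathbb W_1(\mu_t^\theta,\mu_t^\vartheta)\le L'|\theta-\vartheta|,\qquad\theta,\vartheta\in\Theta.\tag{3.1}
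$$

*There is $c>0$, independent of $N$ and $t$, such that every estimator satisfies $\sup_\theta R_t(\theta)\ge c/(1+Nt)$. Moreover, $\rho(\theta)\le0$ for almost every $\theta$.*

Condition (3.1) follows by synchronous coupling when $b$ is contractive and dominates the interaction. Without it, the limit is as follows.

**Theorem 3.2.** *Consider Case I, and suppose that one of the following holds:*

*(a) $N\le2$;*

*(b) $\phi(\theta,x,y)=\psi(\theta,y)-\psi(\theta,x)$ for some function $\psi$;*

*(c) $p=1$ and $\phi(\theta,x,y)=-\phi(\theta,y,x)$.*

*Then every family of estimators satisfies*

$$
\rho(\theta)\le\frac{\mathsf P}{2p}\qquad\text{for almost every }\theta\in\Theta.
$$

*For an arbitrary kernel and $N\ge2$, we have $\rho(\theta)\le c_N\mathsf P/p$ almost everywhere, where $c_N=N/(1+\sqrt{N-1})^2<1$.*

Condition (b) includes the Curie–Weiss interaction. The antisymmetry in (c) holds whenever $\phi=-\nabla W(x-y)$ with $W$ even. None of the bounds depends on $b$, $L$ or $d$.

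For comparison, a signal of power $\mathsf P$ observed $N$ times in white noise has Shannon capacity $N\mathsf P/2$, which would allow the exponent $N\mathsf P/p$. The bound for one path is half of this, and the general bound stays finite as $N\to\infty$.

### 3.2. Attainability

**Proposition 3.3.** *Let $d=p$ and $\kappa>0$. Take $b(\theta,x)=\theta+\kappa x$, $\phi(\theta,x,y)=2\kappa(y-x)$ and $\mu_0=\mathcal N(0,I/(2\kappa))$. Then $\mathsf P=4\kappa p$. In Case I, there is an estimator with*

$$
R_t(\theta)=\frac{p\kappa}{2N(e^{\kappa t}-1)^2},\qquad\text{and hence}\qquad\rho(\theta)=\frac{\mathsf P}{2p},\qquad\text{for every }\theta.
$$

In this example the mean of the solution grows exponentially. Our main result shows that no growth is needed. Call a model *confined* if $\mu_0$ is Gaussian and

$$
b(\theta,x)=-\Gamma x+\psi(\theta,x),\qquad\phi(\theta,x,y)=\psi(\theta,y)-\psi(\theta,x),\tag{3.2}
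$$

where $\Gamma$ is a positive diagonal matrix, and $\psi$ is smooth and bounded together with all its derivatives. A confined model satisfies Assumption A and condition (b). Its drift is $-\Gamma x$ plus a bounded term, so all moments are bounded uniformly in time.

**Theorem 3.4.** *Let $p\ge1$ and $P>0$.*

*(i) For every $r<P/(2p)$, there is a confined model on $\mathbb R^{10p}$ with $\mathsf P\le P$ whose single-path MLE satisfies, for almost every $\theta$,*

$$
R_t(\theta)\le C(\theta)e^{-rt}\qquad\text{for all }t>0.
$$

*(ii) There is a confined model with $\mathsf P\le P$ whose single-path MLE satisfies*

$$
\sup_{\theta\in\Theta}R_t(\theta)\le Ce^{-c_*Pt/p}\qquad\text{for all }t>0,
$$

*where $c_*>0$ is an absolute constant.*

Thus $P/(2p)$ is the supremum of the single-path exponents over models of power at most $P$, with or without confinement. In the model of part (ii), Proposition 3.1 shows that the IPS needs exponentially many particles in $t$ to match the worst-case risk of one McKean–Vlasov path.

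## 4. Proofs of the Main Results

We use the following consequence of Girsanov's theorem [19]. Suppose two SDEs have unit diffusion, the same initial law with finite second moment, and drifts $f,g$ that are continuous in time and uniformly Lipschitz in space. Then their laws on $[0,t]$ are equivalent, and

$$
H(\mathbb P^f\,|\,\mathbb P^g)=\frac12\,\mathbb E^f\int_0^t|f-g|^2(s,x_s)\,ds.\tag{4.1}
$$

We write $\mathbb P_\theta$ for the law of the data on $[0,t]$.

### 4.1. Proof of Proposition 3.1

**Lemma 4.1.** *Let $\mathbb Q$ be a probability measure with $H(\mathbb P_\theta\,|\,\mathbb Q)\le h$ for all $\theta$ in a Borel set $S\subset\Theta$. Then, for $\delta>0$ and $\lambda\in(0,1)$,*

$$
\mathrm{Leb}\{\theta\in S:R_t(\theta)\le\delta^2\}\le\Big(\frac{2\delta}{\sqrt\lambda}\Big)^p\exp\Big(\frac{h+\log2}{1-\lambda}\Big).
$$

*Proof.* Let $A_\theta=\{|\hat\theta_t-\theta|\le\delta/\sqrt\lambda\}$. For $\theta$ in the set on the left, $\mathbb P_\theta(A_\theta)\ge1-\lambda$. The data processing inequality gives $h\ge-\mathbb P_\theta(A_\theta)\log\mathbb Q(A_\theta)-\log2$. Hence $\mathbb Q(A_\theta)\ge\exp(-(h+\log2)/(1-\lambda))$. On the other hand, $\int\mathbb Q(A_\theta)\,d\theta\le(2\delta/\sqrt\lambda)^p$ by Fubini's theorem. ∎

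In either setting of Proposition 3.1, (4.1) gives $H(\mathbb P_\theta\,|\,\mathbb P_\vartheta)\le CNt|\theta-\vartheta|^2$. Divide $\Theta$ into $\lceil\sqrt{1+Nt}\,\rceil^p$ equal cubes. Apply Lemma 4.1 to each, with $\lambda=1/2$ and with $\mathbb Q$ the law at its centre. This gives

$$
\mathrm{Leb}\{R_t\le\delta^2\}\le C\big(\delta^2(1+Nt)\big)^{p/2}.
$$

For $\delta^2=c/(1+Nt)$ with $c$ small, the right side is below one, which proves the first claim. For $\delta^2=e^{-rt}$ with $r>0$, it is summable over $t\in\mathbb N$. The second claim follows from the Borel–Cantelli lemma. ∎

### 4.2. Proof of Theorem 3.2

We may assume $\mathsf P<\infty$. By the Borel–Cantelli lemma, it suffices to prove that

$$
\sum_{t\in\mathbb N}\mathrm{Leb}\{R_t\le e^{-rt}\}<\infty\tag{4.2}
$$

for every $r$ above the claimed bound. An estimator based on one path is also an estimator based on two, so we may assume $N\ge2$.

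**The general bound, and parts (a) and (b).** Fix $\lambda\in(0,1)$ and $a\in[0,1]$. Divide $\Theta$ into finitely many cubes of diameter at most $\lambda$. For a cube with centre $\vartheta$, let $\mathbb Q$ be the law of the particle system

$$
dx^i_s=\Big[b(\vartheta,x^i_s)+\frac a{N-1}\sum_{j\ne i}\phi(\vartheta,x^i_s,x^j_s)\Big]ds+dw^i_s,\qquad i=1,\dots,N,
$$

started from $\mu_0^{\otimes N}$. For $\theta$ in the cube, replacing $\vartheta$ by $\theta$ changes each drift by at most $2L\lambda$.

Put $\bar\phi(x)=\int\phi(\theta,x,y)\mu_s^\theta(dy)$ and $M_s=\int|\bar\phi|^2d\mu_s^\theta$. Under $\mathbb P_\theta$ and given $x_s^i$, the variables $\phi(\theta,x_s^i,x_s^j)$, $j\ne i$, are independent with mean $\bar\phi(x_s^i)$. Therefore

$$
\sum_{i=1}^N\mathbb E_\theta\Big|\bar\phi(x^i_s)-\frac a{N-1}\sum_{j\ne i}\phi(\theta,x^i_s,x^j_s)\Big|^2=N\Big[(1-a)^2M_s+\frac{a^2}{N-1}(\mathsf P_s-M_s)\Big].
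$$

With $a=\sqrt{N-1}/(1+\sqrt{N-1})$, the right side equals $c\,\mathsf P_s$ for $c=c_N$. Under (b) we have $M_s=\mathsf P_s/2$, and the choice $a=(N-1)/N$ gives $c\,\mathsf P_s$ for $c=1/2$. In either case, (4.1) and the inequality $|u+v|^2\le(1+\lambda)|u|^2+(1+\lambda^{-1})|v|^2$ yield

$$
H(\mathbb P_\theta\,|\,\mathbb Q)\le\frac{1+\lambda}2\Big(c\int_0^t\mathsf P_s(\theta)\,ds+4NL^2\lambda t\Big).
$$

By Lemma 4.1, as $t\to\infty$,

$$
\mathrm{Leb}\{R_t\le e^{-rt}\}\le C_\lambda\exp\Big(-\frac t2\Big[pr-\frac{1+\lambda}{1-\lambda}\big(c\,\mathsf P+4NL^2\lambda\big)+o(1)\Big]\Big).
$$

If $r>c\,\mathsf P/p$, taking $\lambda$ small proves (4.2). Since $c_2=1/2$, this also proves (a).

**Part (c).** Fix $\theta$. For $\vartheta\neq\theta$, put $\Delta_s(x)=B(\vartheta,x,\mu_s^\vartheta)-B(\theta,x,\mu_s^\theta)$. Synchronous coupling and Grönwall's inequality give $|\Delta_s(x)|\le C_t|\vartheta-\theta|$ for all $x$ and $s\le t$.

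Let $Z_s$ be the likelihood ratio of $\vartheta$ against $\theta$ for one path on $[0,s]$. The bound on $\Delta$ implies that $\sup_{s\le t}\mathbb E_\theta|Z_s^2-1|\to0$ as $\vartheta\to\theta$. By the Itô isometry,

$$
\mathbb E_\theta(Z_t-1)^2=\int_0^t\mathbb E_\theta\big[Z_s^2|\Delta_s(x_s)|^2\big]ds=\int_0^t\|\Delta_s\|^2_{L^2(\mu_s^\theta)}ds+o(|\vartheta-\theta|^2).\tag{4.3}
$$

Hence $J_t=\limsup_{\vartheta\to\theta}\mathbb E_\theta(Z_t-1)^2/|\vartheta-\theta|^2$ is finite. It is non-decreasing in $t$.

Each component of $\phi(\theta,\cdot,\cdot)$ is the kernel of a skew-adjoint Hilbert–Schmidt operator $A$ on the real space $L^2(\mu_s^\theta)$. If $\|g\|=1$ and $Ag\ne0$, then $g'=Ag/\|Ag\|$ is orthogonal to $g$, and $\|Ag'\|\ge|\langle Ag',g\rangle|=\|Ag\|$. Thus $\|Ag\|^2\le\frac12\|A\|_{\mathrm{HS}}^2$. The squared Hilbert–Schmidt norms of the components sum to $\mathsf P_s(\theta)$.

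The density $f_s=d\mu_s^\vartheta/d\mu_s^\theta$ is a conditional expectation of $Z_s$, so $\|f_s-1\|^2\le\mathbb E_\theta(Z_s-1)^2$. Also,

$$
\Big|\Delta_s(x)-\int\phi(\theta,x,y)(f_s(y)-1)\,\mu_s^\theta(dy)\Big|\le2L|\vartheta-\theta|.
$$

Combining these facts with (4.3) and the reverse Fatou lemma gives, for every $\lambda>0$,

$$
J_t\le\int_0^t\Big(2L+\sqrt{\mathsf P_sJ_s/2}\Big)^2ds\le4L^2(1+\lambda^{-1})t+\frac{1+\lambda}2\int_0^t\mathsf P_sJ_s\,ds.
$$

Let $r>r'>\mathsf P/2$. By Grönwall's inequality, $J_t\le e^{r't}$ for all $\theta$ once $t$ is large.

Total variation distance is at most $\frac12\sqrt{\chi^2}$, and $1+\chi^2$ is multiplicative over independent paths. So the map $\theta\mapsto\mathbb P_\theta$ has pointwise Lipschitz constant at most $\frac12\sqrt Ne^{r't/2}$ in total variation, at every point of $[0,1]$. It is therefore Lipschitz with this constant.

Divide $[0,1]$ into $\lceil\sqrt Ne^{r't/2}\rceil$ equal intervals. Within each, the laws are at distance at most $1/2$. Suppose two parameters in one interval both have risk at most $\delta^2$. Under each, $\hat\theta_t$ is within $3\delta$ of that parameter with probability at least $8/9$. These two events cannot be disjoint, so the parameters are within $6\delta$ of each other. Hence

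$$
\mathrm{Leb}\{R_t\le e^{-rt}\}\le6e^{-rt/2}\lceil\sqrt Ne^{r't/2}\rceil
$$

for large $t$, and (4.2) follows. ∎

### 4.3. Proof of Proposition 3.3

The mean solves $\dot m=\theta+\kappa m$, so $m_t=\theta(e^{\kappa t}-1)/\kappa$. The process $\xi_t=x_t-m_t$ solves $d\xi_t=-\kappa\xi_t\,dt+dw_t$ and is stationary. Thus $\mathsf P_t=4\kappa^2\cdot2p/(2\kappa)=4\kappa p$. The estimator $\kappa(e^{\kappa t}-1)^{-1}N^{-1}\sum_ix_t^i$ is unbiased and has the stated risk. ∎

### 4.4. Proof of Theorem 3.4

It suffices to treat $p=1$. Indeed, in a product of $p$ scalar models the powers add, and the MLE is computed coordinate by coordinate. Also, replacing $x_t$ by $\kappa^{-1/2}x_{\kappa t}$ preserves the form (3.2), and multiplies both the power and the exponent by $\kappa$. So only the ratio of exponent to power matters.

We build a Gaussian solution whose mean follows a prescribed ordinary differential equation. One part of the mean repeatedly multiplies an angle by a large integer, exposing successive digits of $\theta$ at nearly the minimal power. This alone would not suffice, since the angles for two parameters may differ only briefly. The other parts of the mean make such a difference persist.

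#### 4.4.1. Prescribing the mean

Let $\Gamma_0=\mathrm{diag}(\gamma_1,\dots,\gamma_{d_0})$ be positive. Let $F(t,\vartheta,m)\in\mathbb R^{d_0}$ be smooth, $T$-periodic in $t$, and supported in a fixed compact set of $m\in\mathbb R^{d_0}$. Here $\vartheta$ ranges over a compact set of parameters. Define the *cost*

$$
\mathsf C_F(t,\vartheta,m)=\sum_k\gamma_k^{-1}|\partial_{m_k}F(t,\vartheta,m)|^2.
$$

**Lemma 4.2.** *For small $\varepsilon>0$, there are coefficients of the form (3.2) on $\mathbb R^{d_0+2}$, and a smooth $T$-periodic field $F_\varepsilon$, with the following properties.*

*(i) As $\varepsilon\to0$, $F_\varepsilon\to F$ uniformly, together with all derivatives. If a component of $F$ does not depend on some coordinate of $(\vartheta,m)$, neither does that component of $F_\varepsilon$.*

*(ii) For each $m_0$, there is a Gaussian initial law, independent of $\vartheta$, for which the first $d_0$ components of the drift are $-\Gamma_0x+\varepsilon^{-1}F_\varepsilon(t,\vartheta,m_t)$, where*

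$$
\dot m_t=-\Gamma_0m_t+F_\varepsilon(t,\vartheta,m_t).\tag{4.4}
$$

*The last two components of the drift do not depend on $\vartheta$.*

*(iii) For this solution, $\mathsf P_t(\vartheta)\le\mathsf C_F(t,\vartheta,m_t)+26/T$.*

*Proof.* The two extra coordinates $c\in\mathbb C$ act as a clock. Put $\omega=2\pi/T$ and $\Gamma=\mathrm{diag}(\Gamma_0,\omega,\omega)$. Let $\xi=(\xi^m,\xi^c)\sim\mathcal N(0,(2\Gamma)^{-1})$. Let $\chi$ be smooth, supported in $(1/2,2)$, and equal to one near $1$. Fix $r_0>0$. By rotation and reflection symmetry, there are real numbers $a_\varepsilon\to1$ with

$$
a_\varepsilon\,\mathbb E\big[\chi(|c+\varepsilon\xi^c|/r_0)(c+\varepsilon\xi^c)\big]=c\qquad\text{whenever }|c|=r_0.
$$

Define

$$
\Psi(\vartheta,m,c)=\chi(|c|/r_0)\Big(F(\omega^{-1}\arg c,\vartheta,m),\ (1+\mathrm i)\omega a_\varepsilon c\Big),\qquad\psi(\vartheta,x)=\varepsilon^{-1}\Psi(\vartheta,\varepsilon x).
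$$

Under (3.2), $B(\vartheta,x,\mu)=-\Gamma x+\int\psi(\vartheta,y)\mu(dy)$. So (1.1) is solved by $x_t=\varepsilon^{-1}M_t+\xi_t$, where $\xi_t$ is the stationary solution of $d\xi_t=-\Gamma\xi_t\,dt+dw_t$, and

$$
\dot M_t=-\Gamma M_t+\mathbb E\Psi(\vartheta,M_t+\varepsilon\xi),\qquad M_0=(m_0,r_0).
$$

The clock component of $M_t$ is exactly $r_0e^{\mathrm i\omega t}$. Let $F_\varepsilon(t,\vartheta,m)$ consist of the first $d_0$ components of $\mathbb E\Psi(\vartheta,(m,r_0e^{\mathrm i\omega t})+\varepsilon\xi)$. Then (i) and (ii) hold. By Taylor's formula, uniformly in $t,\vartheta,m_0$,

$$
\mathsf P_t=2\varepsilon^{-2}\operatorname{tr}\operatorname{Cov}\Psi(\vartheta,M_t+\varepsilon\xi)=\mathsf C_F(t,\vartheta,m_t)+4\omega a_\varepsilon^2+O(r_0^{-2})+O(\varepsilon).
$$

Since $4\omega<26/T$, (iii) follows on taking $r_0$ large and then $\varepsilon$ small. ∎

#### 4.4.2. Multiplying an angle at low cost

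For an integer $K\ge8$, put $T_K=3+\log(8K)$ and

$$
\mathcal U_K=\big\{(\zeta,\eta)\in\mathbb C^2:\ \big||\zeta|-K\big|\le\tfrac12,\ |\eta|\le\tfrac12\big\}.
$$

On $\mathcal U_K$ we use the angle $z=\arg\zeta$ and the transverse coordinate $y=(|\zeta|-K,\eta)$, which ranges over a convex set. The next lemma realises a map of Smale–Williams solenoid type.

**Lemma 4.3.** *There is a smooth, $T_K$-periodic field $F_K(t,u,m)$, compactly supported in $m=(\zeta,\eta)$, which depends on $u\in[-1,1]$ only when $t\in[1,2]$ modulo $T_K$. The solutions of $\dot m=-m+F_K(t,u,m)$ started in $\mathcal U_K$ have the following properties.*

*(i) For $t\in[3,T_K]$, we have $\arg\zeta_t=Kz+u$ and $|\zeta_t|\ge1/2$.*

*(ii) The period map $(z,y)\mapsto(Kz+u,y^+)$ sends $\mathcal U_K$ into its interior, and $\partial_yy^+$ has operator norm at most $1/4$.*

*(iii) $\int_0^{T_K}|\partial_mF_K(t,u,m_t)|^2dt\le4T_K+C$, where $C$ is an absolute constant.*

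*Proof.* Put $\mathsf e(\zeta)=(\zeta/|\zeta|)^K$ and $\nu=\log K/\log(8K)<1$. We first prescribe the velocity $X=(\dot\zeta,\dot\eta)$ in four stages:

$$
X=\begin{cases}(0,\ \mathsf e(\zeta)),&0\le t<1,\\[2pt]
\mathrm i\big(u-\operatorname{Arg}(\eta/\mathsf e(\zeta))\big)\,(\zeta/K,\ \eta),&1\le t<2,\\[2pt]
\frac\pi2(\eta,\ -\zeta),&2\le t<3,\\[2pt]
\big((1+\nu)e^{\nu(t-3)}\zeta/|\zeta|-\zeta,\ -\eta\big),&3\le t\le T_K.\end{cases}
$$

For an initial point $(\zeta_0,\eta_0)$, write $1+\eta_0e^{-\mathrm iKz}=\ell e^{\mathrm i\varphi}$, where $|\ell-1|\le1/2$ and $|\varphi|\le\pi/6$. After the first stage, $\eta/\mathsf e(\zeta)=\ell e^{\mathrm i\varphi}$. The second stage conserves this ratio, and ends at $(\zeta_0e^{\mathrm i(u-\varphi)/K},\ \ell e^{\mathrm i(Kz+u)})$. The third maps $(\zeta,\eta)$ to $(\eta,-\zeta)$. In the fourth, $\arg\zeta$ is constant, and with $s=t-3$,

$$
|\zeta_t|=e^{\nu s}+(\ell-1)e^{-s}.
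$$

This proves (i), and gives

$$
y^+=\frac1{8K}\big(\ell-1,\ -\zeta_0e^{\mathrm i(u-\varphi)/K}\big).
$$

This point is interior. Since $|\partial_{\eta_0}\ell|\le1$ and $|\partial_{\eta_0}\varphi|\le2$, the norm of $\partial_yy^+$ is at most $5/(8K)$. This proves (ii).

Along these trajectories, $|\partial_mX|$ is bounded by an absolute constant. In the first two stages, this holds because $|\zeta|/K\in[1/2,2]$, and because $|\eta|\in[1/2,3/2]$ in the second. The third stage is linear. In the fourth,

$$
|\partial_m(m+X)|^2=\frac{(1+\nu)^2e^{2\nu s}}{|\zeta_t|^2}\le\frac4{(1-e^{-s}/2)^2}\le4+Ce^{-s}.
$$

Thus $m+X$ satisfies (iii).

It remains to smooth the field. Choose a smooth map $\tau$ of $[0,T_K]$ onto itself with $0\le\tau'\le2$. We require that it fixes $0,1,2,3,T_K$, is constant near each of these points, and is the identity at distance more than $1/3$ from them. Set $F_K=m+\tau'(t)X(\tau(t),u,m)$. Cut off each stage of $X$, and the term $m$, outside a neighbourhood of the compact set visited by the relevant trajectories. This only reparametrises time within each stage. It changes the integral in (iii) by at most an absolute constant. ∎

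#### 4.4.3. The model

Fix an integer $q\ge1$. Put $T=T_K$ and $\sigma=T_8/T$, and take $K\ge1000$ so large that $\sigma\le1/3$. For $\alpha\in\mathbb C^K$, define

$$
h_\alpha(z)=\operatorname{Re}\sum_{k=1}^K\alpha_ke^{\mathrm ikz}.
$$

Let $\mathcal A\subset\mathbb C^K$ be a closed ball about zero, of positive radius, on which $|h_\alpha|\le1$ and $|h_\alpha'|\le1$. For $(\alpha^l,\beta^l)\in\mathcal A\times\mathbb R$, consider the system on $(\mathbb C^2)^{1+q}$

$$
\begin{aligned}
\dot m^0&=-m^0+F_K(t,\theta,m^0),&m_0^0&=(K,0),\\
\dot m^l&=-\sigma m^l+\sigma F_8\big(\sigma t,\ h_{\alpha^l}(\arg\zeta^0),\ m^l\big),&m_0^l&=(8e^{\mathrm i\beta^l},0),\qquad 1\le l\le q.
\end{aligned}\tag{4.5}
$$

In block $l$, we cut off the input $h_{\alpha^l}$ near $\zeta^0=0$, and the term $\sigma F_8$ for large $|m^0|$. The input matters only when $t\in[1/\sigma,2/\sigma]\subset[3,T]$, modulo $T$. During that interval it is constant, by Lemma 4.3(i). Hence Lemma 4.3 applies to every block.

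Consider the cost of (4.5) over one period, from any point of $\mathcal U_K\times\mathcal U_8^q$. Block $0$ contributes at most $4T+C$. After the substitution $s=\sigma t$, the derivatives of block $l$ in $m^l$ contribute at most $4T_8+C$. Its derivatives in $m^0$ contribute at most $C\sigma$.

Apply Lemma 4.2 to (4.5), with $\vartheta=(\theta,\alpha^1,\dots,\alpha^q)$. For fixed *design variables* $(\alpha^l,\beta^l)_{l\le q}$, this gives a confined model in dimension $4q+6$ with unknown parameter $\theta$. From now on, $m_t(\theta)$ denotes the solution of the perturbed equation (4.4).

As $\varepsilon\to0$, the flow of (4.4) over one period converges in $C^2$ to that of (4.5). For small $\varepsilon$, its period map therefore preserves $\mathcal U_K\times\mathcal U_8^q$. Comparing the two flows one period at a time, Lemma 4.2(iii) gives

$$
\mathsf P\le4+C_0q/T,\qquad C_0\text{ an absolute constant}.\tag{4.6}
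$$

In the rest of the proof, constants $C$ may depend on $K$ and $q$. The notation $o(1)$ refers to $\varepsilon\to0$ with $K,q$ fixed. Both are uniform in time, in the parameters and in the design variables. We take $\varepsilon$ small throughout.

Let $(z_i,y_i)$ be the coordinates of block $0$ at time $iT$, and put $S_i=(z_i,y_i,\theta)$. Let $(v_i,\tilde y_i)$ be the coordinates of block $l$, whose index we omit when possible. Lifting the angles to $\mathbb R$, Lemmas 4.2(i) and 4.3 give

$$
\begin{aligned}
z_{i+1}&=Kz_i+\theta+f_0(S_i),&y_{i+1}&=G_0(S_i),\\
v_{i+1}&=8v_i+h_\alpha(z_{i+1})+f_1(v_i,\tilde y_i,S_i,\alpha),&\tilde y_{i+1}&=G_1(v_i,\tilde y_i,S_i,\alpha),
\end{aligned}\tag{4.7}
$$

with $z_0=0$, $v_0=\beta$ and $y_0=\tilde y_0=0$. The functions $f_0,f_1,G_0,G_1$ are $2\pi$-periodic in the angles. The $C^2$ norms of $f_0,f_1$ are $o(1)$, and those of $G_0,G_1$ are at most $C$. The operator norms of $\partial_yG_0$ and $\partial_{\tilde y}G_1$ are at most $1/2$.

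We eliminate the transverse coordinates by the following fact about non-negative sequences:

$$
b_0=0,\quad b_{i+1}\le\tfrac12b_i+a_i\quad\Longrightarrow\quad b_i\le2\max_{k<i}a_k.\tag{4.8}
$$

#### 4.4.4. Separation of trajectories

Let $\theta\ne\theta'$. Primes denote the solution of (4.7) for $\theta'$, with the same design variables. Put $d_i=|z_i'-z_i|$, which does not depend on the design variables.

**Lemma 4.4.** *We have $\frac12|\theta'-\theta|\le d_1\le2|\theta'-\theta|$, and $\frac K2d_i\le d_{i+1}\le2Kd_i$ for $i\ge1$. For all $i\ge0$,*

$$
|S_i'-S_i|\le Cd_{i+1},\qquad|v_i'-v_i|+|\tilde y_i'-\tilde y_i|\le Cd_i.
$$

*Proof.* By (4.8), $|y_i'-y_i|\le C(|\theta'-\theta|+\max_{k\le i}d_k)$. Therefore

$$
z_{i+1}'-z_{i+1}=K(z_i'-z_i)+(\theta'-\theta)+o(1)\Big(|\theta'-\theta|+\max_{k\le i}d_k\Big).
$$

Since $d_0=0$, the claims on $d_i$ and $S_i$ follow by induction. Next, (4.8) gives $|\tilde y_i'-\tilde y_i|\le C(d_i+\max_{k\le i}|v_k'-v_k|)$. Hence

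$$
|v_{i+1}'-v_{i+1}|\le9\max_{k\le i}|v_k'-v_k|+C'd_{i+1}.
$$

As $K\ge36$, induction gives $|v_i'-v_i|\le2C'd_i$. ∎

We now choose the pairs $(\alpha^l,\beta^l)$ independently and uniformly in $\mathcal A\times[0,2\pi]$, and write $\mathbf P$ for their law. The next lemma shows that once $z$ and $z'$ have separated, $v_n'-v_n$ is unlikely to lie in any given short interval.

**Lemma 4.5.** *Let $j$ be the first index with $d_j>1/K$, and let $n\ge j$. For every interval $I\subset\mathbb R$,*

$$
\mathbf P(v_n'-v_n\in I)\le C\,\mathrm{Leb}(I)\,e^{o(1)n-(n-j)}.
$$

*Proof.* **Step 1: a direction in $\mathcal A$.** Lemma 4.4 gives $1/K<d_j\le2$. So there is an integer $k_0\in[1,K]$ with $k_0d_j\in[1,2]$, and then

$$
|e^{\mathrm ik_0z_j'}-e^{\mathrm ik_0z_j}|\ge2\sin(1/2)>0.9.
$$

Choose a unit vector $a\in\mathbb C^K$, supported on coordinate $k_0$, such that the numbers $H_i=h_a(z_i')-h_a(z_i)$ satisfy $H_j\ge0.9$. This choice does not depend on $(\alpha,\beta)$. We have $|H_i|\le2$ for all $i$. With $\varrho=2/K$, we also have

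$$
\max(|H_i|,d_i)\le k_0d_i\le2\varrho^{j-i},\qquad i\le j.\tag{4.9}
$$

**Step 2: a change of variables.** Differentiating (4.7) and using (4.8) gives

$$
\partial_\beta v_{i+1}=8\,\partial_\beta v_i+o(1)\max_{k\le i}|\partial_\beta v_k|.
$$

By induction, $\partial_\beta v_n\ge(8-o(1))^n$. Hence $(\alpha,V)$, with $V=v_n$, are coordinates on $\mathcal A\times\mathbb R$. For $\beta\in[0,2\pi]$, (4.7) gives $|V|\le C8^n$.

In the rest of this proof, a dot denotes the derivative in $\alpha$ in direction $a$, with $V$ held fixed. Let $M=\max_{i\le n}|\dot v_i|$. By (4.8), $|\dot{\tilde y}_i|\le C(1+M)$ for $i\le n$. Solving the differentiated recursion for $\dot v_i$ gives

$$
8|\dot v_i|\le M+1+o(1)(1+M),\qquad i<n.
$$

Since $\dot v_n=0$, it follows that $M\le1$ and $|\dot{\tilde y}_i|\le C$ for $i\le n$.

**Step 3: transversality.** Put $D_i=\dot v_i'-\dot v_i$, $E_i=|\dot{\tilde y}_i'-\dot{\tilde y}_i|$ and $g_i=\min(1,d_{i+1})$. The sequence $g_i$ is non-decreasing. Both trajectories start from the same point, so $D_0=E_0=0$.

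By Lemma 4.4, the gradients of $G_1$ at the two states at step $i$ differ by at most $Cg_i$. Those of $f_1$ differ by at most $o(1)g_i$. Subtract the two differentiated recursions, so that these differences of gradients multiply the unprimed derivatives bounded in Step 2. For $i<n$, this gives $E_{i+1}\le\frac12E_i+C(|D_i|+g_i)$, and then, by (4.8),

$$
|D_{i+1}-8D_i-H_{i+1}|\le o(1)\Big(g_i+\max_{k\le i}|D_k|\Big).\tag{4.10}
$$

We claim that $|D_i|\le3\varrho^{j-i}$ for $i\le j$. If this holds up to an index $i<j$, then (4.9) and (4.10) give

$$
|D_{i+1}|\le(24\varrho+2+o(1))\varrho^{j-i-1}\le3\varrho^{j-i-1},
$$

because $\varrho\le0.002$. This proves the claim. Applying (4.10) at $i=j-1$ now gives

$$
D_j\ge0.9-24\varrho-o(1)\ge0.8.
$$

In particular, $D_j=\max_{k\le j}|D_k|$. For $j\le i<n$, induction and (4.10) give

$$
D_{i+1}\ge(8-o(1))D_i-2-o(1)\ge3D_i.
$$

Thus $D_n\ge0.8\,e^{n-j}$ everywhere on $\mathcal A\times\mathbb R$.

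**Step 4: integration.** Fix $V$. Along each chord of $\mathcal A$ parallel to $a$, the function $v_n'-v_n$ increases with slope at least $0.8\,e^{n-j}$. So the set of $\alpha$ for which it lies in $I$ has measure at most $C\,\mathrm{Leb}(I)e^{-(n-j)}$. Integrate over $|V|\le C8^n$, using $0<\partial\beta/\partial V\le(8-o(1))^{-n}$. ∎

#### 4.4.5. The maximum likelihood estimator

The next lemma uses the square root of the likelihood ratio, in the manner of [20].

**Lemma 4.6.** *There is a constant $C_1$, depending only on $K$ and $q$, with the following property. Let $t\ge T$ and $n=\lfloor t/T\rfloor$. With $\mathbb P_\theta$-probability at least $1-C\varepsilon^{-1}e^{-2t}$, the single-path MLE $\theta'=\hat\theta_t$ satisfies*

$$
\sum_{i=0}^n|m_{iT}(\theta')-m_{iT}(\theta)|^2\le C_1\varepsilon^2n.\tag{4.11}
$$

*Proof.* By Lemma 4.2(ii), the difference of the drifts for $\theta'$ and $\theta$ is the deterministic function

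$$
U_s(\theta')=\varepsilon^{-1}\big[F_\varepsilon(s,\theta',m_s(\theta'))-F_\varepsilon(s,\theta,m_s(\theta))\big],
$$

extended by zero in the clock coordinates. By Grönwall's inequality, $\|\partial_{\theta'}U\|_{L^2(0,t)}\le C\varepsilon^{-1}e^{C_2t}$, where $C_2$ depends only on $K$ and $q$.

Put $W(\theta')=\int_0^t\langle U_s,dw_s\rangle$ and $Q(\theta')=\int_0^t|U_s|^2ds$. Then $\mathcal L_t(\theta')-\mathcal L_t(\theta)=W-Q/2$. Integration by parts shows that $W$ is smooth in $\theta'$. The variable $Y(\theta')=\exp(W/2-Q/8)$ is a Girsanov density, $Y(\theta)=1$, and

$$
\partial_{\theta'}Y=\frac Y2\int_0^t\big\langle\partial_{\theta'}U_s,\ dw_s-\tfrac12U_s\,ds\big\rangle.
$$

Under the measure with density $Y$, this integral is a centred Gaussian variable with variance $\|\partial_{\theta'}U\|^2_{L^2(0,t)}$. Hence

$$
\mathbb E_\theta\sup_{\theta'}Y\le1+\int_0^1\mathbb E_\theta|\partial_{\theta'}Y|\,d\theta'\le C\varepsilon^{-1}e^{C_2t}.
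$$

At the MLE we have $W\ge Q/2$, so $Y\ge e^{Q/8}$. By Markov's inequality, $Q(\hat\theta_t)\le8(C_2+2)t$ with the stated probability.

Finally, $m_s(\theta')-m_s(\theta)=\varepsilon\int_0^se^{-\Gamma_0(s-u)}U_u\,du$. Since $\Gamma_0\ge\sigma I$, its squared norm is at most $\varepsilon^2\sigma^{-1}\int_0^se^{-\sigma(s-u)}|U_u|^2du$. Summing over $s=iT$ bounds the left side of (4.11) by $C\varepsilon^2Q(\theta')$. As $t\le2Tn$, the lemma follows. ∎

Fix $\lambda\in(0,1)$ and put $\delta_n=(K/2)^{-(1-\lambda)n}$. Call $\theta$ *ambiguous at step $n$* if some $\theta'\in[0,1]$ with $|\theta'-\theta|\ge\delta_n$ satisfies (4.11). By compactness, this is a closed condition on $\theta$ and the design variables.

**Lemma 4.7.** *Let $n\ge1/\lambda$, and let $\mathcal I\subset[0,1]$ be a closed interval of length at most $(2K)^{-n}$. Then*

$$
\mathbf P(\text{some }\theta\in\mathcal I\text{ is ambiguous at step }n)\le Ce^{(o(1)-q\lambda)n}.
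$$

*Proof.* Suppose $(\theta,\theta')$ satisfies (4.11). Let $\mathbf k_i\in\mathbb Z^{1+q}$ be a nearest integer vector to

$$
\frac1{2\pi}\big(z_i'-z_i,\ v_i'^{\,1}-v_i^1,\ \dots,\ v_i'^{\,q}-v_i^q\big),
$$

and put $\Lambda=\mathrm{diag}(K,8,\dots,8)$. Then $\mathbf k_0=0$, and (4.7) gives $|\mathbf k_{i+1}-\Lambda\mathbf k_i|\le C$.

If $|m_{iT}(\theta')-m_{iT}(\theta)|\le1/K$, then each angle differs by at most $1/K$ modulo $2\pi$. In that case (4.7) bounds each coordinate of $2\pi(\mathbf k_{i+1}-\Lambda\mathbf k_i)$ in absolute value by $\pi+3+o(1)<2\pi$. So $\mathbf k_{i+1}=\Lambda\mathbf k_i$.

By (4.11), this equality fails for at most $K^2C_1\varepsilon^2n$ indices $i<n$. Hence $\mathbf k_n$ belongs to a set $\mathcal D_n$, independent of $\theta$, $\theta'$ and the design variables, with

$$
\#\mathcal D_n\le\sum_{k\le K^2C_1\varepsilon^2n}\binom nkC^k\le e^{o(1)n}.
$$

For $\mathbf k=(k^0,\dots,k^q)\in\mathcal D_n$, consider the pairs $(\theta,\theta')$ satisfying

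$$
\theta\in\mathcal I,\qquad|\theta'-\theta|\ge\delta_n,\qquad|z_n'-z_n-2\pi k^0|\le\pi.
$$

This set of pairs does not depend on the design variables. If it is non-empty, fix one representative. For any two pairs in the set, the values of $z_n$ differ by at most $1$, by Lemma 4.4. The values of $z_n'$ then differ by at most $1+2\pi$. By Lemma 4.4 again, the values of $v_n'^{\,l}-v_n^l$ differ by at most $C$.

Consequently, if some $\theta\in\mathcal I$ is ambiguous, then for some $\mathbf k\in\mathcal D_n$ the representative satisfies

$$
|v_n'^{\,l}-v_n^l-2\pi k^l|\le C,\qquad l=1,\dots,q.\tag{4.12}
$$

For the representative, $d_i\ge\delta_n(K/2)^i/K$ for $i\ge1$. So its index $j$ in Lemma 4.5 is at most $(1-\lambda)n+1\le n$. The $q$ events in (4.12) are independent, and each has probability at most $Ce^{(o(1)-\lambda)n}$. A union bound over $\mathcal D_n$ completes the proof. ∎

#### 4.4.6. Completion of the proof

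If $t\ge T$ and $\theta$ is not ambiguous at step $n=\lfloor t/T\rfloor$, then Lemma 4.6 gives

$$
R_t(\theta)\le\delta_n^2+C\varepsilon^{-1}e^{-2t}\le C_\varepsilon e^{-r_*t},\qquad r_*=\frac{2(1-\lambda)\log(K/2)}{3+\log(8K)}<2.\tag{4.13}
$$

Bounded ranges of $t$ can be absorbed into the constant, since $R_t\le1$.

**Part (i).** Take $q=1$, so that $d=10$. The ratio of $r_*$ to the power bound (4.6) tends to $1/2$ as $K\to\infty$ and $\lambda\to0$. Fix $K$ and $\lambda$ so that it is as close to $1/2$ as required. Then fix $\varepsilon$ so small that the bound in Lemma 4.7 is summable in $n$.

For each $\theta$, the Borel–Cantelli lemma shows that, $\mathbf P$-almost surely, $\theta$ is ambiguous at only finitely many steps. By Fubini's theorem, there is a choice of design variables for which this holds for almost every $\theta$. Now (4.13) proves (i).

**Part (ii).** Fix the smallest admissible $K$, and take $\lambda=1/2$ and $q=\lceil2\log(2K)\rceil+2$. Cover $[0,1]$ by $(2K)^n$ intervals of length $(2K)^{-n}$. By Lemma 4.7, the probability that any parameter is ambiguous at step $n$ is at most $Ce^{(o(1)-1)n}$.

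For small $\varepsilon$ this is summable. Hence there is a choice of design variables for which no parameter is ambiguous after some finite step. Then (4.13) holds uniformly in $\theta$, which proves (ii) with $c_*=r_*/(4+C_0q/T)$. ∎

## 5. Conclusions

The two observation schemes of [1] have different limits in long time. Under Assumption A, the worst-case risk for the IPS is at least of order $1/(Nt)$. A single McKean–Vlasov path can give exponentially small risk, and the sharp bound on the exponent is $\mathsf P/(2p)$, even among smooth confined models.

These are best-case results over models. Any model with an exponential rate on a set of positive measure must violate (3.1), so our examples lie outside the contractive regime. They also rely on exact knowledge of the model and its initial law. The confined examples are obtained by a random choice of coefficients, and we do not claim that their MLE can be computed efficiently.

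Two questions remain open. For $N\ge3$ and kernels outside (b) and (c), we locate the best exponent only between $\mathsf P/(2p)$ and $c_N\mathsf P/p$. We also do not know whether confined models can approach $\mathsf P/(2p)$ uniformly in the parameter.

## References

[1] L. Sharrock, N. Kantas, P. Parpas and G. A. Pavliotis. Online parameter estimation for the McKean–Vlasov stochastic differential equation. *Stochastic Process. Appl.* 162 (2023), 481–546. See also arXiv:2106.13751, which includes the offline results.

[2] R. A. Kasonga. Maximum likelihood theory for large interacting systems. *SIAM J. Appl. Math.* 50 (1990), 865–875.

[3] X. Chen. Maximum likelihood estimation of potential energy in interacting particle systems from single-trajectory data. *Electron. Commun. Probab.* 26 (2021).

[4] L. Della Maestra and M. Hoffmann. The LAN property for McKean–Vlasov models in a mean-field regime. *Stochastic Process. Appl.* 155 (2023), 109–146.

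[5] A. Heidari and M. Podolskij. Local asymptotic normality for discretely observed McKean–Vlasov diffusions. arXiv:2511.13366.

[6] V. Genon-Catalot and C. Larédo. Parametric inference for ergodic McKean–Vlasov stochastic differential equations. *Bernoulli* 30 (2024), 1971–1997.

[7] V. Genon-Catalot and C. Larédo. Parametric inference for small variance and long time horizon McKean–Vlasov diffusion models. *Electron. J. Stat.* 15 (2021), 5811–5854.

[8] L. Sharrock, N. Kantas and G. A. Pavliotis. Efficient online learning in interacting particle systems. arXiv:2602.20875.

[9] L. Sharrock, N. Kantas and G. A. Pavliotis. Recursive maximum likelihood estimation for interacting particle systems using virtual particles. arXiv:2605.00786.

[10] J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inform. Theory* 12 (1966), 172–182.

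[11] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30 (1984), 629–636.

[12] D. Lacker. On a strong form of propagation of chaos for McKean–Vlasov equations. *Electron. Commun. Probab.* 23 (2018).

[13] M. Scheutzow. Some examples of nonlinear diffusion processes having a time-periodic law. *Ann. Probab.* 13 (1985), 379–384.

[14] B. Chen and G. W. Wornell. Analog error-correcting codes based on chaotic dynamical systems. *IEEE Trans. Commun.* 46 (1998), 881–890.

[15] S. P. Lalley and A. B. Nobel. Denoising deterministic time series. arXiv:nlin/0604052.

[16] L. J. Schulman. Coding for interactive communication. *IEEE Trans. Inform. Theory* 42 (1996), 1745–1756.

[17] A. Tarable and F. J. Escribano. Chaos-based anytime reliable coded communications. arXiv:1904.11954.

[18] M. Pollicott and K. Simon. The Hausdorff dimension of λ-expansions with deleted digits. *Trans. Amer. Math. Soc.* 347 (1995), 967–983.

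[19] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*, 2nd ed. Springer, 2001.

[20] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
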